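# If not *O(log N)*, then what? Exact Equivalence Between Delay Robustness and Bounded Regret, and the Square-Root Law When Both Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang and Kumar (2024) proposed that a learner with anonymous delayed rewards can withstand an $\epsilon$-contamination of its delay model only when the Graves-Lai constant is zero. They gave a converse for linear problems and asked about the general case. We prove an exact equivalence for *adaptive* contamination, in which each reward is handed, with probability $\epsilon$, to a scheduler that chooses its arrival time but can neither read nor alter it. For every regular structured bandit with finitely many decisions and reward values, and every $\epsilon\in(0,1)$, there are two possibilities. If the Graves-Lai constant vanishes on the class, regret stays bounded without any knowledge of the delays. Otherwise the optimal regret exponent is exactly $1/2$. We also determine the instance-dependent coefficient of $\sqrt n$ along sample paths, through a $\chi^2$ information ratio that replaces the Graves-Lai program. For $K$ Bernoulli arms with best mean $\mu$, the optimal regret is
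$$\frac{2}{1-\epsilon}\sqrt{\mu(1-\mu)(K-1)\,\epsilon n},$$
*whatever the gaps are*. The equivalence extends to finite classes with side observations of known law when $\epsilon$ is small. We also answer the question of Kang and Kumar, in their own delay model, for finite outcome spaces.

## 1 Introduction

When rewards arrive late and unlabeled, a learner must infer from timing alone which decision produced each of them. Logarithmic regret then looks fragile. It rests on about $\ln n$ exploratory rewards, and these share a channel with about $n$ rewards of the best decision.

Kang and Kumar [1] raised this concern for Decision-Making with Structured Observations (DMSO) [2]. They argued that robustness to contaminated delays and bounded regret are nearly the same property, both governed by the vanishing of the Graves-Lai constant. This leaves three questions. Which contaminations really destroy logarithmic regret? Does a zero constant suffice outside linear problems? And when the constant is positive, as it is for ordinary bandits, what is the best that a robust learner can do?

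We address all three. A contamination that is stationary in time always leaves polylogarithmic regret attainable (Remark 3.2). We therefore let the contaminated delays respond to the learner's decisions, as happens when a change of policy flushes a buffer of old reports. Our results are as follows.

- **Negative result (Theorem 4.1).** Realized regret reaches the order $\sqrt n$ almost surely on a *fixed* instance. For structured bandits the coefficient is an explicit quantity $\kappa_p(f)$.
- **Positive result (Theorem 4.2).** One algorithm comes arbitrarily close to $\kappa_p(f)$ on all instances at once, with probability arbitrarily close to one.
- **Equivalence (Theorem 5.1 and Corollary 5.2).** A zero Graves-Lai constant gives robust bounded regret with no linear structure.

For Bernoulli bandits the gaps cancel from $\kappa_p(f)$ (Corollary 5.3). Thus, for fixed $\epsilon$, every instance suffers the order $\sqrt{Kn}$ usually associated with the worst case.

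### 1.1 Related work

The logarithmic theory originates in [3, 4]. It was developed for structured bandits in [5], under continuity conditions similar in purpose to ours, and for DMSO in [6, 7]. Conditions for bounded regret appear in [8], and the related notion of self-identifiability in [9].

For anonymous stationary delays, logarithmic regret is known when the mean delay is given [10], and without that knowledge under moment conditions [11]. For labeled feedback, [12] treats unrestricted delay laws and [13] treats adversarial delays in linear bandits. The closest work is [1]. Its negative statement gives no rate, and its positive statement needs a cross-informativeness assumption that it verifies for linear models. We use neither statement.

Attacks that edit rewards [14, 15] or inject fabricated ones [16] defeat logarithmic-regret algorithms, and a linear editing budget forces linear regret [15]. Our adversary is much weaker, because it delivers only genuine rewards and never sees them. This is why an intermediate rate with a sharp coefficient exists.

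We borrow several ideas. Expansions of the kind in Lemma B.1 are known in the shuffle model of privacy [17, 18], and Appendix B.4 uses the privacy blanket of [19]. Covert communication has a square-root law of similar origin [20]. Our program has the form of an information ratio [21]. We attain it with Blackwell's approachability rule [22]; game-playing methods were applied to the Graves-Lai program in [23].

## 2 Preliminaries

### 2.1 Decision-Making with Structured Observations

There are finite sets of decisions $\Pi$, rewards $\mathcal R\subset[0,1]$ and observations $\mathcal O$, with $K=|\Pi|\ge2$. A model $f$ assigns a law $f_\pi$ on $\mathcal R\times\mathcal O$ to each decision. The true model belongs to a known, possibly infinite, class $\mathcal F$.

In round $t$ the learner chooses $\pi_t$, and $(r_t,o_t)\sim f_{\pi_t}$ is drawn. The learner sees $o_t$ and the unlabeled multiset $R_t$ of rewards arriving in that round. We speak of the *bandit case* when $\mathcal O$ is a single point.

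The following assumption holds throughout.

**Assumption 2.1.** Every $f\in\mathcal F$ has a unique optimal decision $\pi_f$. There are $p_0>0$ and sets $\mathcal O_\pi$ such that every $f_\pi$ is supported on $\mathcal R\times\mathcal O_\pi$ and gives each of its points mass at least $p_0$.

For vectors and models, $\|\cdot\|$ is the largest absolute entry. For a positive law $\nu$ on $\mathcal R$, put $\|v\|_\nu^2=\sum_r v(r)^2/\nu(r)$. Note that $\|v\|_\nu\ge\|v\|$.

### 2.2 Algorithms and regret

As in [1], an algorithm maps histories to distributions over $\Pi$ and is not given a horizon. Let $\Delta_f(\pi)$ be the gap of $\pi$. The realized and expected regrets are
$$G_n=\sum_{t\le n}\Delta_f(\pi_t),\qquad \mathrm{Reg}_f(n)=\mathbb E_f\,G_n .$$

### 2.3 The Graves-Lai constant

Let $\mathrm{Alt}(f)=\{g\in\mathcal F:\pi_g\ne\pi_f\}$. We use the definition from [1, 6]:
$$\mathcal C(f)=\lim_{m\to\infty}\inf\Big\{\sum_\pi w_\pi\Delta_f(\pi):\ w\in[0,m]^\Pi,\ \sum_\pi w_\pi D_{\rm KL}(f_\pi\|g_\pi)\ge1\ \ \forall g\in \mathrm{Alt}(f)\Big\}.$$
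The *margin* of $f$ is $\Gamma(f)=\inf_{g\in\mathrm{Alt}(f)}\|f_{\pi_f}-g_{\pi_f}\|$. The set $H(f)$ of *hidden alternatives* consists of the $g\in\mathrm{Alt}(f)$ that satisfy $g_{\pi_f}=f_{\pi_f}$ and have the same observation marginal as $f$ at every decision.

**Definition 2.2.** The class $\mathcal F$ is *regular* if the following holds. Suppose that $f^k\to f$ in $\mathcal F$, and that $g$ is in the closure of $\mathrm{Alt}(f)$ with $g_{\pi_f}=f_{\pi_f}$. Then there are $g^k\in H(f^k)$, for all large $k$, with $g^k\to g$.

Every finite class whose observation marginals do not depend on the model is regular. This includes all finite bandit classes, as well as finite classes with known context laws or known transitions.

**Lemma 2.3.** *$\mathcal C(f)=0$ if and only if $\Gamma(f)>0$. In a regular class, this holds if and only if $H(f)=\emptyset$.*

*Proof.* If $\Gamma(f)>0$, Pinsker's inequality shows that a large weight on $\pi_f$ alone is feasible. If $\Gamma(f)=0$, take alternatives whose divergence at $\pi_f$ tends to zero. All divergences are at most $\ln(1/p_0)$, so every feasible $w$ has $\sum_{\pi\neq\pi_f}w_\pi\ge1/\ln(1/p_0)$. Hence $\mathcal C(f)>0$. The second claim follows from compactness and Definition 2.2 with $f^k=f$. □

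## 3 Main Model: Adaptive $\epsilon$-delay Robustness

Each decision has a nominal delay law $D_\pi$ on $\{0,1,2,\dots\}$, on which we impose no moment condition. In round $t$, a delay $d_t\sim D_{\pi_t}$ and a flag $\xi_t\sim\mathrm{Bernoulli}(\epsilon)$ are drawn. Given $\pi_t$, they are independent of each other, of the outcome and of the past.

- If $\xi_t=0$, the reward arrives in round $t+d_t$.
- If $\xi_t=1$, the reward is *captured*. A *scheduler* may deliver it in any round from $t$ onward, or never.

In round $t$ the scheduler knows $(\pi_s,d_s,\xi_s)_{s\le t}$ and its own random coins. It may depend on the true model and on the algorithm. It sees no rewards or observations.

This includes the stationary contaminations of [1]. If a true delay law $D'$ is within total variation $\epsilon$ of a delay model $\widehat D$, then $D'=(1-\epsilon)D+\epsilon E$ for some law $E$, where $D$ is the normalized minimum of $D'$ and $\widehat D$.

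**Definition 3.1.** An algorithm is *robust with exponent $p$* if $\mathrm{Reg}_f(n)\le n^{p+o(1)}$ for every $f\in\mathcal F$ and every scheduler. It is *robustly consistent* if this holds with $p=0$.

**Remark 3.2.** Stationary contamination cannot give an impossibility theorem for our classes. If the true delays are drawn independently from fixed laws, regret $O(\ln^2 n)$ is always attainable. Appendix A gives the elementary argument.

## 4 Main Results

Fix $\epsilon\in(0,1)$ and $p\in[0,1)$, and write $\gamma=1-p$. In the bandit case, let $b=\pi_f$. For $a\ne b$, $\alpha\in[1-\epsilon,1]$ and $g\in H(f)$, define
$$I_a(\alpha,g)=\min_{\beta\in[1-\epsilon,1]}\frac{\|\alpha(f_a-f_b)-\beta(g_a-f_b)\|_{f_b}^2}{\Delta_f(a)^2}.$$
The program that replaces the Graves-Lai program is
$$V(f)=\inf_{q}\ \max_{a\ne b}\ \min_{\alpha\in[1-\epsilon,1]}\ \mathbb E_{g\sim q}\,I_a(\alpha,g),\qquad \kappa_p(f)=\sqrt{\frac{8\gamma\epsilon}{V(f)}}. \tag{1}$$
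Here $q$ ranges over finitely supported laws on $H(f)$. If $H(f)$ is empty we set $\kappa_p(f)=0$. Otherwise $0<V(f)<\infty$; positivity is shown in Corollary 5.3.

### 4.1 Negative Result: A Hidden Alternative Costs $\sqrt n$

**Theorem 4.1.** *Suppose $H(f)\neq\emptyset$, and let the nominal laws be arbitrary and known. There are $k>0$ and a scheduler such that, under $f$, every algorithm that is robust with exponent $p$ satisfies*
$$\limsup_{n\to\infty}G_n/\sqrt n\ \ge\ k\qquad\text{almost surely.}$$
*In the bandit case, $k$ can be any number in $(0,\kappa_p(f))$. In all cases, no algorithm is robust with an exponent below $1/2$.*

The proof is in Appendix B. Its idea is that, by round $n$, the scheduler holds about $\epsilon n$ rewards of the best decision, which it releases as decoys whenever the learner explores. Among that many decoys, $m$ rewards of a decision with gap $\Delta$ carry information of order $(m\Delta)^2/(\epsilon n)$. Information therefore depends on $m$ and $\Delta$ only through the regret $m\Delta$. Since the learner needs a constant amount of information per doubling of time, its regret must reach $\sqrt{\epsilon n}$.

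### 4.2 Positive Result: The Coefficient $\kappa_p(f)$ Is Sharp

**Theorem 4.2.**

*(a) There is an algorithm, using no knowledge of $\mathcal F$, $\epsilon$ or the nominal laws, that is robust with exponent $1/2$.*

*(b) Consider a regular bandit class, and let $p\in[1/2,1)$ and $\eta>0$. Suppose the learner knows $\epsilon$ and a function $\theta(L)\to0$ with $D_\pi([L,\infty))\le\theta(L)$ for all $\pi$. Then Algorithm 1 is robust with exponent $p$, and for every $f\in\mathcal F$ and every scheduler,*
$$P_f\Big(\limsup_{n\to\infty}G_n/\sqrt n\le\kappa_p(f)+\eta\Big)\ge1-\eta .$$

Both algorithms work in epochs. Let $T_j=4^{j^2}$. Epoch $j$ consists of the rounds in $(T_j,T_{j+1}]$, and its logarithmic length is $\ell_j=\ln(T_{j+1}/T_j)$. Thus $\ell_j\to\infty$, while $T_{j+1}=T_j^{1+o(1)}$. All decisions of an epoch are fixed at its start. Let $\hat\nu_j$ be the empirical law of the rewards arriving in epoch $j$, chosen arbitrarily if there are none.

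#### 4.2.1 Duels

A *duel epoch* has an incumbent $b$. Put $M=\sqrt{T_j}+\#\{t\le T_j:\pi_t\ne b\}$. The other decisions $a_1,\dots,a_{K-1}$ are played in consecutive blocks of lengths $n_i=j^{2i}M$, and $b$ fills the rest of the epoch. The blocks fit once $j$ exceeds a constant depending on $K$.

Let $\hat\mu$ be the mean of $\hat\nu_j$. The score of $a_i$ is the sum of $r-\hat\mu$ over all rewards $r$ arriving during its block. If some score is positive, the incumbent is replaced by its successor in a fixed cyclic order.

**Lemma 4.3.** *Fix $f$. For all large $j$, whatever the past and the scheduler, with probability $1-O(e^{-j^3})$ a duel keeps its incumbent if and only if that incumbent is optimal.*

#### 4.2.2 Probes

A *probe epoch* has an incumbent $b$, one challenger $a$, and a rate $c>0$. It plays $a$ in the rounds of the form $\lceil(i/c)^2\rceil$ with $i\in\mathbb N$, which we call probes, and plays $b$ otherwise. Let $W$ be the set of rounds of the epoch that lie in $[s,s+L)$ for one of its probes $s$. With $e_r$ denoting the point mass at $r$, define
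$$Z=\frac{2}{c\,\ell_j}\sum_{t\in W}\frac1{\sqrt t}\sum_{r\in R_t}(e_r-\hat\nu_j). \tag{2}$$

The weights decrease with time, so the scheduler cannot increase the influence of a reward by hoarding it. For $\epsilon'\in(0,1)$, put
$$Q(z,g,\epsilon')=\frac{c^2}{8\epsilon'}\min_{\beta\in[1-\epsilon',1]}\|z-\beta(g_a-g_b)\|_{g_b}^2 .$$

**Lemma 4.4.** *Fix $c,M,B,L$ and $\epsilon'\in[\epsilon+\theta(L),1)$. Uniformly over true models $g$, schedulers, and pasts containing at most $M\sqrt{T_j}$ decisions other than $b$,*
$$\mathbb E_g\Big[\exp\big(\ell_j\min\{Q(Z,g,\epsilon'),B\}\big)\ \Big|\ \text{past}\Big]\le e^{o(\ell_j)} .$$

A *monitoring plan* for a model $h$ is a sequence of epochs with incumbent $\pi_h$, each of which may end in an alarm. If $H(h)\neq\emptyset$, they are probe epochs, and each challenger is aimed at the alternatives against which the least evidence has been collected. Appendix C.3 constructs these plans and proves the following.

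**Lemma 4.5.** *In the setting of Theorem 4.2(b), every $h\in\mathcal F$ has a monitoring plan, a radius $\rho(h)>0$, and an integer $J(h)$ exceeding its probing rates, with the following property. Suppose $i\ge J(h)$, the decision $\pi_h$ is played throughout epochs $i,\dots,2i-1$, and the plan starts in epoch $2i$. Then, for every past and every scheduler:*

*(a) If the true model $f$ satisfies $\|f-h\|\le\rho(h)$, the probability of ever raising an alarm is at most $\eta/2$. Without an alarm, $\limsup G_n/\sqrt n\le\kappa_p(f)+\eta$.*

*(b) If the true model is in $\mathrm{Alt}(h)$, the probability of no alarm before epoch $j$ is at most $T_i^5\,T_j^{-\gamma}$.*

#### 4.2.3 Algorithm Probe-then-Duel

**Algorithm 1.**

1. *Identify.* In epoch $j$, play decision number $j \bmod K$ throughout. Let $\hat f_\pi$ be the empirical law from the latest epoch devoted to $\pi$.
2. *Adopt.* At the start of each epoch $i\ge i_0$, look for $h\in\mathcal F$ with $J(h)\le i$ and $\|\hat f-h\|+1/i\le\rho(h)$. When one exists, adopt it and stop identifying. The constant $i_0$ is chosen below.
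3. *Monitor.* Play $\pi_h$ throughout epochs $i,\dots,2i-1$, and then follow the plan of $h$.
4. *Duel.* After the first alarm, run duel epochs forever, starting from incumbent $\pi_h$.

#### 4.2.4 Analysis of the algorithm

*Proof of Theorem 4.2.* We begin with (b). By the concentration bound (5) in Appendix C, the estimate used at the start of epoch $i$ has error above $1/i$ with probability $O(e^{-(i-K)^3})$, uniformly in $f$. Choose $i_0$ so that these probabilities sum to at most $\eta/2$ over $i\geq i_0$, and so that duels fit in their epochs.

Let $\tau$ be the epoch of adoption. For large $i$, an accurate estimate makes $h=f$ eligible. Hence $P(\tau>i)=O(e^{-(i-K)^3})$ and $\mathbb E\,T_\tau^5<\infty$. If all estimates are accurate, the adopted $h$ has $\|f-h\|\le\rho(h)$. Lemma 4.5(a) then gives the bound on $\limsup G_n/\sqrt n$.

It remains to bound the expected regret. Call an epoch *off* if it is an identification epoch or its incumbent is suboptimal. Outside an event of probability $O(e^{-(j-2K)^3})$, we have $\tau\le j-K$ and no duel in epochs $j-K,\dots,j-1$ errs. In that case epoch $j$ can be off only if $\pi_h\ne\pi_f$ and there was no alarm before epoch $j-K$. By Lemma 4.5(b),
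$$P(\text{epoch } j\text{ is off})\le O\big(e^{-(j-2K)^3}\big)+\mathbb E[T_\tau^5]\,T_{j-K}^{-\gamma}= T_j^{-\gamma+o(1)}. \tag{3}$$

Let $N_j$ count the suboptimal decisions up to round $T_j$. If epoch $j$ is not off, the schedules above give $N_{j+1}\le j^{2K}(N_j+\sqrt{T_{j+1}})$. Suppose that $n$ lies in epoch $J$, and let $j^*$ be the last off epoch up to $J$. Iterating gives
$$G_n\le J^{2KJ}\big(T_{j^*+1}+J\sqrt{T_{J+1}}\big).$$
Since $J=O(\sqrt{\ln n})$, the prefactor is $n^{o(1)}$. By (3), $\mathbb E\,T_{j^*+1}\le n^{p+o(1)}$. As $p\ge1/2$, this proves (b).

For (a), ignore the observations and run only duels, starting from the first epoch after which they always fit. Count the earlier epochs as off. Lemma 4.3 gives (3) with $\gamma=1/2$, and the same calculation applies. □

## 5 Equivalence of Bounded Regret and Delay Robustness

### 5.1 General model classes

**Theorem 5.1.** *For any class $\mathcal F$, the following hold for all nominal laws and all schedulers.*

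*(a) In the bandit case, an algorithm that knows only $\mathcal F$ has $\sup_n\mathrm{Reg}_f(n)<\infty$ for every $\epsilon<1$ and every $f$ with $\mathcal C(f)=0$.*

*(b) With observations, an algorithm that knows only $\mathcal F$ and $\epsilon\in[0,1)$ has $\sup_n\mathrm{Reg}_f(n)<\infty$ for every $f$ with $\Gamma(f)>4\epsilon$.*

The proof is in Appendix D. The difficulty in (b) is that two models may differ only in how rewards are paired with observations, and anonymity conceals this pairing.

Take $\epsilon=0$ in (b) and apply Lemma 2.3. If $\mathcal C$ vanishes on $\mathcal F$, regret is then bounded under arbitrary unknown laws of finite delays. This answers the closing question of [1] for all classes satisfying Assumption 2.1.

**Corollary 5.2.** *For a regular bandit class, any nominal laws and any $\epsilon\in(0,1)$, the following are equivalent:*

1. *$\mathcal C(f)=0$ for every $f\in\mathcal F$.*
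2. *Some algorithm has bounded regret for every model and scheduler.*
3. *Some algorithm is robustly consistent.*
4. *Some algorithm is robust with an exponent below $1/2$.*

*If they fail, the smallest attainable exponent is $1/2$. The same statements hold, for all sufficiently small $\epsilon>0$, for every finite DMSO class whose observation marginals do not depend on the model.*

*Proof.* Theorem 5.1 gives 1 ⇒ 2; in the finite DMSO case, take $4\epsilon$ below every positive margin. The implications 2 ⇒ 3 ⇒ 4 are immediate. If 1 fails, Lemma 2.3 gives an $f$ with $H(f)\ne\emptyset$, and Theorem 4.1 excludes 4. Theorem 4.2(a) attains the exponent $1/2$. □

### 5.2 Bernoulli bandits

The Bernoulli class consists of all mean vectors in $(p_0,1-p_0)^K$ with a unique maximum. It is regular. To construct $g^k$ in Definition 2.2, copy the optimal arm of $f^k$ and move the other means of $g$ by $o(1)$, within the interval, so that one of them becomes the unique maximum.

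**Corollary 5.3.** *Let $\sigma^2$ be the variance of the optimal decision's reward under $f$. In every bandit class,*
$$\kappa_p(f)\le\frac{\sigma}{1-\epsilon}\sqrt{8(1-p)\,\epsilon\,(K-1)} .$$
*Equality holds at every instance of the Bernoulli class.*

*Proof.* If $\sum_rv(r)=0$, the Cauchy-Schwarz inequality gives $|\sum_r r\,v(r)|\le\sigma\|v\|_{f_b}$. Let $g\in H(f)$ and $a=\pi_g$. Then $g_a$ has a larger mean than $f_b$, so $I_a(\alpha,g)\ge(1-\epsilon)^2/\sigma^2$ for every $\alpha$. Under any $q$, some $a\ne b$ is optimal with probability at least $1/(K-1)$. Therefore
$$V(f)\ge\frac{(1-\epsilon)^2}{(K-1)\sigma^2}.$$

In the Bernoulli class, let $g^{(a)}$ raise the mean of arm $a$ to $\delta$ above that of $b$ and leave the other arms unchanged. Take $q$ uniform on these $K-1$ models, and $\alpha=1-\epsilon$. Then $I_a(\alpha,g^{(a')})=0$ for $a'\neq a$, while $I_a(\alpha,g^{(a)})\to(1-\epsilon)^2/\sigma^2$ as $\delta\to0$. □

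The choice $p=1/2$ gives the formula in the abstract.

## 6 Conclusions

Under adaptive contamination of anonymous delays, a regular structured bandit admits either bounded regret or the exponent $1/2$, and program (1) gives the coefficient in the second case. Large gaps do not help in an unstructured Bernoulli bandit. Robust consistency is possible exactly when exploitation alone certifies the best decision.

These results have limits. Like the usual notion of consistency, the lower bound concerns algorithms that are not told the horizon. The sharp coefficient concerns realized regret, and is attained up to $\eta$ with probability $1-\eta$; for expected regret we determine only the exponent. We leave open the coefficient with side observations and the extension to infinite outcome spaces.

## A Proof of Remark 3.2

Let the true delay laws be fixed, each with mass less than one at infinity. In every large epoch $j$, play each decision for a block of $m=j^3$ rounds. Spend the rest of the epoch on the decision whose block had the largest average arriving reward.

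Draw in advance a delay $d_{s,\pi}$ for every round and decision. The number of older rewards arriving in a block is at most the number of pairs $(s,\pi)$ with $s$ before the block and $s+d_{s,\pi}$ inside it. This is a sum of independent indicators with mean at most $\sum_\pi\mathbb E[\min(d_{1,\pi},m);\,d_{1,\pi}<\infty]=o(m)$. For any fixed $\delta>0$, it exceeds $\delta m$ with probability $e^{-\Omega(m)}$.

With the same order of failure probability, $\Omega(m)$ of the block's own rewards arrive inside it, and their average is within $\delta$ of their mean. The chosen decision is therefore wrong with probability $e^{-\Omega(j^3)}$, which is summable against $T_{j+1}$. Exploration up to round $n$ costs $O(\sum_{j\le\sqrt{\ln n}}j^3)=O(\ln^2n)$. □

## B Proof of Theorem 4.1

### B.1 One reward among decoys

**Lemma B.1.** *Let $\nu,P,P'$ be laws on $\mathcal R$ with entries at least $p_0$. Let $\mathsf B_P$ be the law of the multiset formed by one draw from $P$ and $m-1$ draws from $\nu$, all independent. Put $Y=\ln(\mathsf B_P/\mathsf B_{P'})$. Under $\mathsf B_P$,*
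$$\mathbb EY=\frac{\|P-P'\|_\nu^2}{2m}+O(m^{-3/2}),\qquad \mathbb EY^2=O(1/m),$$
*with constants depending only on $p_0$.*

*Proof.* The density of $\mathsf B_P$ relative to $\mathsf B_\nu$ is $X=\frac1m\sum_iP(r_i)/\nu(r_i)\in[p_0,1/p_0]$. Define $X'$ likewise. Under $\mathsf B_\nu$ these are averages of bounded i.i.d. variables of mean one. Hence $\mathbb E_\nu(X-X')^2=\|P-P'\|^2_\nu/m$, and their third absolute central moments are $O(m^{-3/2})$.

Taylor's theorem gives $X\ln(X/X')-X+X'=(X-X')^2/(2x)$ for some $x$ between $X$ and $X'$. Moreover, $|1/x-1|=O(|X-1|+|X'-1|)$. Taking expectations proves the first claim. The second follows from $|Y|\le|X-X'|/p_0$. □

### B.2 The scheduler

We first treat the bandit case. Let $b=\pi_f$ and $0<k<\kappa_p(f)$. By (1), there are $q$ and coefficients $(\alpha_a)_{a\ne b}$ such that
$$V':=\max_{a\neq b}\mathbb E_{g\sim q}I_a(\alpha_a,g)\quad\text{satisfies}\quad \frac{k^2V'}{8\epsilon}<\gamma. \tag{4}$$
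Put $\lambda=2\epsilon/k^2$. Throughout this appendix, $G_t$ is computed with the gaps of $f$, whichever model is true.

The scheduler deposits every captured reward of $b$ in a bank. When $\pi_t=a\ne b$, it sets $m_t=\lceil\lambda\Delta_f(a)G_t\rceil$ and acts as follows.

- If the bank holds fewer than $m_t$ rewards, the round is *short*. The reward $r_t$ arrives at $t+d_t$, captured or not, and forms a batch of size one.
- Otherwise the scheduler withdraws the $m_t$ oldest rewards. If $r_t$ is captured, it is delivered at $t+d_t$ with probability $(\alpha_a-1+\epsilon)/\epsilon$, and otherwise never. At time $t+d_t$, the scheduler adds withdrawn rewards to complete a batch of exactly $m_t$. A leftover reward is never delivered.

Thus $r_t$ belongs to a full batch with probability $\alpha_a$. The batch has law $\mathsf B_P$ with $\nu=f_b$ and $P=f_b+\alpha_a(f_a-f_b)$.

For each $g$ in the support of $q$, use the same scheduler with $\alpha_a$ replaced by a minimizer $\beta$ in the definition of $I_a(\alpha_a,g)$. Since $g_b=f_b$, a full batch then has law $\mathsf B_{P'}$, where $\|P-P'\|_{f_b}^2=\Delta_f(a)^2I_a(\alpha_a,g)$.

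The *transcript* of round $t$ contains $\pi_t$ and $d_t$. If $\pi_t=b$, it also contains $\xi_t$, together with $r_t$ when $\xi_t=0$. If $\pi_t\ne b$, it contains the batch. The transcripts determine the learner's history and the size of the bank. Banked values remain unseen until they are used, and each is used at most once. Consequently, only the batches contribute to the log-likelihood ratio $\Lambda_n^g$ of the first $n$ transcripts under $f$ and $g$.

### B.3 Change of measure

Let $E=\{\limsup G_n/\sqrt n<k\}$. The statements below hold almost surely on $E$ under $f$.

Write $\Delta_t=\Delta_f(\pi_t)$, and let all sums run over rounds with $\pi_t\ne b$. Since $2\sum_{t\le n}\Delta_tG_t=G_n^2+\sum_{t\le n}\Delta_t^2$, the total demand on the bank is
$$\sum_{t\le n}m_t\le\lambda G_n^2/2+O(G_n).$$
Its ratio to $n$ has limit superior strictly below $\epsilon$. The deposits number $\epsilon n-o(n)$. Hence only finitely many rounds are short.

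The $i$-th exploratory round has $m_t=\Omega(i)$, so $\sum m_t^{-3/2}<\infty$ and $\sum_{t\le n}1/m_t=O(\ln n)$. Let $\Lambda_n=\mathbb E_{g\sim q}\Lambda_n^g$. By Lemma B.1, the conditional means of its increments sum to at most
$$O(1)+\sum_{t\le n}\frac{V'\Delta_t^2}{2m_t}\le O(1)+\frac{V'}{2\lambda}\sum_{t\le n}\frac{\Delta_t}{G_t}\le O(1)+\frac{V'}{4\lambda}\ln n=O(1)+\frac{k^2V'}{8\epsilon}\ln n .$$
The conditional variances sum to $O(\ln n)$. A square-integrable martingale converges when its predictable variation is finite, and is otherwise of smaller order than that variation [24]. The martingale part of $\Lambda_n$ is therefore $o(\ln n)$.

By (4), we may fix $\gamma'$ strictly between $k^2V'/(8\epsilon)$ and $\gamma$. We have shown that, on $E$, for every large $n$ one of the finitely many events
$$A_n^g=\{G_n\le k\sqrt n,\ \Lambda_n^g\le\gamma'\ln n\}$$
occurs. For large $n$, the event $A_n^g$ forces at least $n/2$ plays of $b$, which is suboptimal under $g$. Robustness and Markov's inequality give
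$$P_f(A_n^g)\le n^{\gamma'}P_g(A_n^g)\le n^{\gamma'}\frac{2\,\mathrm{Reg}_g(n)}{n\,\Delta_g(b)}\le n^{\gamma'-\gamma+o(1)}\to0 .$$
By Fatou's lemma, $P_f(E)=0$.

### B.4 Observations and the exponent

With observations, take one $g\in H(f)$ and set all coefficients $\alpha_a$ and $\beta$ to one. Add $o_t$ to every transcript; its law is the same under $f$ and $g$.

Since $f_b(r\mid o)\ge p_0$, a banked reward can be generated in two steps. With probability $u=|\mathcal R|p_0$, independently of its observation, it is *blank* and uniform on $\mathcal R$. Otherwise it follows the residual conditional law. This construction is identical under $f$ and $g$.

When a batch is formed, let the transcript reveal which decoys are blank and the values of the others. What remains is $r_t$ among $m'\sim\mathrm{Bin}(m_t-1,u)$ uniform decoys. Apply Lemma B.1 conditionally on $o_t$ and $m'$, and use $\mathbb E[1/(m'+1)]\le1/(um_t)$. The log-likelihood increment then has conditional mean and second moment $O(1/m_t)$. Thus Section B.3 applies with a finite $V'$ that does not depend on $k$, and (4) holds for small $k>0$.

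Finally, suppose $p<1/2$. Then $\sum_i\mathbb E\,G_{2^i}/2^{i/2}<\infty$, so $G_n/\sqrt n\to0$ almost surely. This contradicts $P_f(E)=0$. □

## C Proofs of Lemmas 4.3, 4.4 and 4.5

The algorithms of Section 4.2 ignore observations. An undelivered reward has therefore influenced nothing, and we may draw its value when it arrives. The *past* comprises everything up to round $T_j$ except these undrawn values.

Decisions within an epoch are fixed in advance, so the arrival times in the epoch do not depend on the values delivered in it. Hence, given the past and the timing of the epoch (its delays, flags and arrival times), the arriving rewards are independent, each with the reward law of the decision that produced it.

We use two consequences of Hoeffding's inequality. First, consider any $m$ consecutive rounds of an epoch, with $m$ large. Except with probability $e^{-\Omega(m)}$, at least $(1-\epsilon)m/4$ of their rewards arrive within those rounds. To see this, count the uncaptured rewards from the first $3m/4$ rounds that have $d_s<m/4$.

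Second, suppose that at most $m$ of the first $T_{j+1}$ decisions differ from $b$, and let $\nu$ be the true reward law of $b$. For large $j$ and $1\le x\le j^3$, except with conditional probability $O(e^{-x})$,
$$\|\hat\nu_j-\nu\|=O\Big(\frac m{T_{j+1}}+\sqrt{\frac x{T_{j+1}}}\Big). \tag{5}$$
The constants, and the meaning of "large", depend only on $\epsilon$, $|\mathcal R|$ and a tail bound for the nominal laws.

### C.1 Proof of Lemma 4.3

Let $\mu_\pi$ denote the true means. By (5) with $m=j^{2K}M$ and $x=j^3$, we have $|\hat\mu-\mu_b|=o(1)$ and $T_j|\hat\mu-\mu_b|=o(M)$. At most $T_j+2n_i$ rewards arrive in block $i$. Replacing $\hat\mu$ by $\mu_b$ therefore changes the score by $o(n_i)$.

Next replace each arriving reward by its mean. Except with probability $2e^{-2j^3}$, this changes the score by at most $j^{3/2}\sqrt{T_j+2n_i}$. That is $o(n_i)$, because $n_i\ge j^2\sqrt{T_j}$.

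Rewards of $b$ now contribute zero. Earlier rewards of other decisions number at most $M+\sum_{i'<i}n_{i'}\le2n_i/j^2$. The score is thus $n'(\mu_{a_i}-\mu_b)+o(n_i)$, where $n'\ge(1-\epsilon)n_i/4$ counts the block's own rewards that arrive within it. If $b$ is optimal, all scores are negative. If not, the score of $\pi_f$ is positive. □

### C.2 Proof of Lemma 4.4

Write $\ell=\ell_j$. Let $w_s=t^{-1/2}$ if the reward of round $s$ arrives in a round $t\in W$, and let $w_s=0$ otherwise. Whatever the scheduler does,
$$w_s\le\max(s,T_j)^{-1/2}. \tag{6}$$
By (2),
$$\frac{c\ell}2Z=\sum_sw_s(g_{\pi_s}-g_b)+X+\Big(\sum_sw_s\Big)(g_b-\hat\nu_j),\qquad X:=\sum_sw_s(e_{r_s}-g_{\pi_s}). \tag{7}$$

Over the probes of the epoch, $\sum s^{-1/2}=c\ell/2+o(1)$ and $\sum s^{-1}=O(T_j^{-1/2})$. Call a round $s$ of the epoch *prompt* if $\xi_s=0$ and $d_s<L$. These events are independent, each with probability at least $1-\epsilon'$. By Hoeffding's inequality, except with probability $e^{-\Omega(\sqrt{T_j})}$,
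$$\sum_{\text{prompt probes}}s^{-1/2}\ge(1-\epsilon')\frac{c\ell}2-1,\qquad\sum_{\text{rounds not prompt}}s^{-1}\le\epsilon'\ell+1. \tag{8}$$
We bound the three terms of (7) on this event.

*The signal.* Rounds before the epoch contribute $O(1)$ to the first term, by (6) and the hypothesis on the past. A prompt probe that is not among the last $L$ rounds has $w_s\ge(s+L)^{-1/2}$. By (6) and (8), the first term is $\frac{c\ell}2\beta(g_a-g_b)+O(1)$ for some $\beta\in[1-\epsilon',1]$.

*The centering.* We have $\sum_sw_s\le2\sqrt{T_{j+1}}$. By (5) with $x=\ell^{3/2}$, the third term is $O(\ell^{3/4})$, except with probability $O(e^{-\ell^{3/2}})$.

*The noise.* Rounds before the epoch contribute at most one to $\sum w_s^2$. Rounds that are not prompt contribute at most $\epsilon'\ell+1$. A prompt round with $w_s>0$ lies within $L$ rounds of a probe, so these rounds contribute $o(1)$. The rounds with $\pi_s\ne b$ also contribute $o(1)$ in total.

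Let $v$ be a unit vector for the inner product associated with $\|\cdot\|_{g_b}$. If $r\sim g_b$, then $\langle v,e_r\rangle=v(r)/g_b(r)$ has second moment one. Given the timing, $\langle v,X\rangle$ is therefore a sum of independent centered terms of size $O(T_j^{-1/2})$, with total variance at most $\epsilon'\ell+O(1)$. Apply Bernstein's inequality on a $1/\ell$-net of the unit sphere, which needs at most $(3\ell)^{|\mathcal R|}$ points. Uniformly for bounded $y\geq0$, this gives
$$P(\|X\|_{g_b}\ge y\ell\mid\text{past, timing})\le\exp\big(-\ell y^2/(2\epsilon')+o(\ell)\big).$$

Outside the exceptional events, $Q(Z,g,\epsilon')\ge x$ implies $\|X\|_{g_b}\ge\ell\sqrt{2\epsilon'x}-O(\ell^{3/4})$. Hence $P(Q\ge x\mid\text{past})\le e^{-\ell x+o(\ell)}$ uniformly on $[0,B]$. Integrating,
$$\mathbb E\big[e^{\ell\min\{Q,B\}}\mid\text{past}\big]=1+\int_0^B\ell e^{\ell x}P(Q\ge x\mid\text{past})\,dx\le e^{o(\ell)}.\qquad\square$$

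### C.3 Proof of Lemma 4.5

Let $b=\pi_h$. Every plan raises an alarm when
$$\|\hat\nu_j-h_b\|>2\rho. \tag{9}$$
If $H(h)=\emptyset$, the plan plays only $b$ and uses only this test. In that case take $\rho<\Gamma(h)/3$, small enough that $\pi_f=b$ whenever $\|f-h\|\le\rho$. The arguments below that concern (9) then prove both claims. Assume from now on that $H(h)\ne\emptyset$.

**Step 1: parameters.** Put $k=\kappa_p(h)+\eta/2$, and give challenger $a$ the rate $c_a=k/\Delta_h(a)$. Write $Q_a$ for the corresponding function $Q$. With $I_a$ computed at $h$, define, for $g'\in H(h)$,
$$s_a(\alpha,g')=\frac{k^2I_a(\alpha,g')}{8\epsilon}=Q_a\big(\alpha(h_a-h_b),g',\epsilon\big).$$
Define $\zeta>0$ by $k^2V(h)/(8\epsilon)=\gamma+3\zeta$. By uniform continuity there is $\delta\in(0,1-\epsilon)$ such that, with $\epsilon'=\epsilon+\delta/4$,
$$Q_a(z,g,\epsilon')\ge s_a(\alpha,g')-\zeta\quad\text{whenever }\|z-\alpha(h_a-h_b)\|\le\delta\text{ and }\|g-g'\|\le\delta. \tag{10}$$
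Choose $L$ with $\theta(L)\le\delta/4$, and a finite $\delta/2$-net $\mathcal N\subset H(h)$. Finally choose $\rho\le\delta/8$ so small that:

- (i) every $g\in\mathrm{Alt}(h)$ with $\|g_b-h_b\|\le3\rho$ is within $\delta$ of $\mathcal N$;
- (ii) every $f\in\mathcal F$ with $\|f-h\|\le\rho$ has $\pi_f=b$ and $\max_{a\neq b}c_a\Delta_f(a)\le\kappa_p(f)+\eta$.

Condition (i) is possible by compactness and regularity. For (ii), let $f^m\to h$ in $\mathcal F$. Regularity allows each atom of a law $q$ on $H(h)$ to be approximated within $H(f^m)$. Continuity of $I_a$ then gives $\limsup V(f^m)\le V(h)$. Thus $\kappa_p$ is lower semicontinuous at $h$, which yields (ii).

**Step 2: the plan.** The plan keeps a deficit vector $Y\in\mathbb R^{\mathcal N}$, initially zero. In epoch $j$, let $q$ be proportional to the positive part $Y^+$, or arbitrary if $Y^+=0$. By (1), there is a challenger $a$ with
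$$\min_{\alpha\in[1-\epsilon,1]}\mathbb E_{g'\sim q}\,s_a(\alpha,g')\ge\gamma+3\zeta .$$
Run a probe epoch for this challenger. Raise an alarm if (9) holds, or if no $\alpha\in[1-\epsilon,1]$ satisfies $\|Z-\alpha(h_a-h_b)\|\le\delta$. Otherwise choose such an $\alpha$, write $s^{(j)}(g')=s_a(\alpha,g')$, and add $\ell_j(\gamma+3\zeta-s^{(j)}(g'))$ to each coordinate $Y(g')$.

The increment has nonpositive inner product with $Y^+$. Hence the squared Euclidean norm of $Y^+$ grows by $O(\ell_j^2)$ in epoch $j$. If there is no alarm before epoch $J>2i$, it follows that
$$\sum_{j=2i}^{J-1}\ell_js^{(j)}(g')\ge(\gamma+3\zeta)\ln\frac{T_J}{T_{2i}}-C_hJ^{3/2}\qquad\text{for all }g'\in\mathcal N. \tag{11}$$

Since $T_i\le\sqrt{T_{2i}}$, each monitoring epoch starts with at most $(2+\max_ac_a)\sqrt{T_j}$ decisions other than $b$. Thus (5) and Lemma 4.4 apply, uniformly in the true model and in $i$. We take $J(h)$ large enough for the estimates below.

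**Step 3: proof of (a).** Suppose $\|f-h\|\le\rho$. By (5), test (9) fires in epoch $j$ with probability $O(e^{-j^3})$.

Every vector $\beta(f_a-f_b)$ with $\beta\in[1-\epsilon',1]$ is within $2\rho+\delta/4\le\delta/2$ of some admissible $\alpha(h_a-h_b)$. An alarm from the second test therefore implies $Q_a(Z,f,\epsilon')\ge c_a^2\delta^2/32$. By Lemma 4.4 and Markov's inequality, this has probability $e^{-\Omega(\ell_j)}$. Both bounds are summable in $j$, so their total is at most $\eta/2$ when $J(h)$ is large.

By round $t$ of epoch $j$, that epoch has made at most $c_a(\sqrt t-\sqrt{T_j})+1$ probes. Without an alarm, summing over epochs and using (ii) gives $G_n\le(\kappa_p(f)+\eta)\sqrt n+o(\sqrt n)$.

**Step 4: proof of (b).** Let the true model be $g\in\mathrm{Alt}(h)$, and consider the event of no alarm before epoch $J$. If $J\le3i$, the claimed bound exceeds one, since $T_{3i}=T_i^9$ and $\gamma\le1/2$. Assume $J>3i$.

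If $\|g_b-h_b\|>3\rho$, each epoch escapes test (9) with conditional probability $O(e^{-j^3})\le e^{-\ell_j}$. The event then has probability at most $T_{2i}/T_J=T_i^4/T_J$.

Otherwise, by (i), $g$ is within $\delta$ of some $g'\in\mathcal N$. Let $B$ bound all the values $s_a$, and let $Q^{(j)}$ be the value of $Q_a(Z,g,\epsilon')$ in epoch $j$. By Lemma 4.4, the running product of the factors
$$\exp\big(\ell_j(\min\{Q^{(j)},B\}-\zeta)\big),$$
stopped at the alarm, is a supermartingale. By (10) and (11), on our event its logarithm is at least
$$(\gamma+\zeta)\ln(T_J/T_{2i})-C_hJ^{3/2}\ \ge\ \gamma\ln(T_J/T_{2i}),$$
where we used $\ln(T_J/T_{2i})\ge J^2/2$. Markov's inequality bounds the probability by $(T_{2i}/T_J)^\gamma\le T_i^2T_J^{-\gamma}$. □

## D Proof of Theorem 5.1

After two arbitrary rounds, the algorithm works in stages. A stage that starts after $T$ rounds plays one decision $b$ for $n=T^{10}$ rounds. It then computes an estimate $\hat f$ of $f_b$ and a radius $\hat\rho$. It keeps $b$ if
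$$\|\hat f-g_b\|>\hat\rho\quad\text{for every } g\in\mathcal F\text{ with }\pi_g\ne b,$$
and otherwise moves to the next decision in cyclic order.

We show below that, for large $T$ and any past, with probability $1-O(e^{-T})$,
$$\|\hat f-f_b\|\le\hat\rho<\Gamma(f)/2. \tag{12}$$
On this event, $b$ is kept exactly when $b=\pi_f$. A late stage can therefore play a suboptimal decision only if (12) failed in one of the preceding $K$ stages. This has probability $O(e^{-T'})$, where $T'$ is the starting time of the earliest of those stages. The length of the late stage is polynomial in $T'$. Summing over stages gives bounded expected regret.

**The bandit case.** Let $\hat\nu$ be the empirical law of the rewards arriving in the stage, and let $\nu$ be the reward law of $b$. At most $T$ of these rewards are old. Except with probability $e^{-\Omega(n)}$, at least $(1-\epsilon)n/4$ are new. Hoeffding's inequality gives $\|\hat\nu-\nu\|=O(1/T)$ with the required probability. Take $\hat f=\hat\nu$ and $\hat\rho=T^{-1/4}$. Then (12) holds for large $T$ whenever $\Gamma(f)>0$, and Lemma 2.3 gives (a).

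**Recovering the pairing.** With observations, let $\chi$ be the observation marginal of $f_b$, and let $\hat\chi$ be its empirical estimate from the stage. Split the stage into blocks of length $L=T^2$. In block $i$, let $X_i(o)$ count the observations equal to $o$, let $Y_i(r)$ count the arriving rewards equal to $r$, and put $Y_i=\sum_rY_i(r)$.

Call the block *light* if $Y_i\le T^3$. At most $n+T$ rewards arrive in the stage, so at most a fraction $2/T$ of the blocks are not light. Define
$$\hat f(r,o)=\hat\nu(r)\hat\chi(o)+\frac1n\sum_{i\text{ light}}\big(X_i(o)-L\hat\chi(o)\big)Y_i(r),\qquad\hat\rho=1-\frac{Y_1}L+\epsilon+T^{-1/4}.$$

Each of the following estimates fails with probability $O(e^{-T})$. By Hoeffding's inequality, $\|\hat\chi-\chi\|\le T^{-3}$. Replacing $\hat\chi$ by $\chi$, and $\hat\nu$ by $\nu$, thus changes $\hat f$ by $O(1/T)$.

Condition on all outcomes generated before the stage and on the timing of the stage. The new outcomes remain i.i.d. with law $f_b$. Let $x$ be the fraction of the stage's rounds that lie in a light block and whose reward arrives in that same block. Only these rounds create covariance between $X_i(o)$ and $Y_i(r)$. After the replacement, the sum over light blocks therefore has conditional mean
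$$nx\big(f_b(r,o)-\nu(r)\chi(o)\big).$$
Changing one outcome changes this sum by at most $T^3+L\le2T^3$. By McDiarmid's inequality, a deviation above $n/T$ has probability at most $2e^{-T^2/2}$. Hence
$$\|\hat f-f_b\|\le1-x+O(1/T). \tag{13}$$

**Calibrating the radius.** Let $\phi=\frac{1-\epsilon}L\sum_{l=0}^{L-1}D_b([0,l])$. This is the expected fraction of a block's rewards that are uncaptured and due within the block. It tends to $1-\epsilon$ as $T\to\infty$. Hoeffding's inequality gives
$$x\ge\phi-O(1/T),\qquad\phi-T^{-1/2}\le Y_1/L\le\phi+\epsilon+2T^{-1/2}.$$
The last bound holds because any other reward arriving in the first block was either captured in that block or generated before the stage.

Together with (13), these inequalities yield $\|\hat f-f_b\|\le\hat\rho\le2\epsilon+o(1)$. Thus (12) holds for large $T$ whenever $\Gamma(f)>4\epsilon$, which proves (b). □
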